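# Matrix Approximation with Side Information: A Short Deterministic Analysis of Column Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral error bound of Chae, Narayanamurthy, Bac, Mallikarjun Sharada and Mitra for quasi-polynomial matrix approximation (QPMA) is revisited. Their theorem is stated for any target rank $r$ up to the dimension $l$ of the polynomial model. For $r=l$, a stronger bound is proved in a few lines. It holds for every set of sampled columns and needs no incoherence, eigengap, concentration inequality or subspace perturbation theory. For $r<l$, the theorem is shown to be false as stated. The same short argument gives the claimed inequality there, with the original constants, under a condition that the algorithm can check.

## I. Introduction

Matrix completion classically relies on entries revealed at scattered random positions [1]. CUR methods use whole rows and columns [2], and CUR+ [3] combines the two kinds of observation. When only columns are available, the row space has to come from prior knowledge. Chae *et al.* [4] assume that each row is close to a polynomial, propose the QPMA algorithm, and bound its spectral error in [4, Theorem 1]. Later work treats tensors observed through slices [5] and matrix completion with inexact side information [6].

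The proof in [4], the only one known to us, has five lemmas. It combines a column space estimate from [3], two applications of Wedin's theorem, and a matrix Chernoff bound for an $r^2\times r^2$ Hessian. We replace these by one elementary inequality for least-squares fitting.

That inequality is not new. It is the oblique projector bound behind discrete empirical interpolation [7]. The closest earlier analysis is that of Sorensen and Embree [8, Lemma 4.1], who also record Ipsen's remark that it shortens perturbation-based proofs. Oversampled versions are studied in [9], [10]. Our handling of truncated SVDs follows a standard argument [11, Sec. 9], and the sampling condition in Corollary 1(a) is the usual one for polynomial least squares [12].

This paper makes three contributions.

1. For $r=l$, we prove [4, Theorem 1] with a smaller bound, with probability one, and without its incoherence and eigengap hypotheses.
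2. For $r<l$, we prove the same inequality whenever the last regression of QPMA is well conditioned. We give two sufficient conditions for this.
3. We show that an extra condition is unavoidable for $r<l$. Under the hypotheses of [4], the claimed bound can be arbitrarily small while the error is arbitrarily large.

Sections II and III recall the application and the algorithm. Section IV states the results and derives the error bound from one lemma. Section V concludes, and the Appendix contains the remaining proofs.

We write $[m]=\{1,\dots,m\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a matrix $X$, $X^\dagger$ is its pseudo-inverse, $\sigma_i(X)$ its $i$-th largest singular value, and $[X]_r$ its rank-$r$ truncated SVD. The Eckart–Young–Mirsky theorem states that $\sigma_{r+1}(X)=\|X-[X]_r\|\le\|X-Y\|$ whenever $\operatorname{rank}Y\le r$.

## II. Motivating Application

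In the chemistry problem of [4], a column lists the Hessian eigenvalues at one point of a reaction path. Each column costs one quantum mechanical calculation, and each row is nearly polynomial in the reaction coordinate. The experiment on chemical data in [4] takes $r=l=5$, so it falls in the case where our bound is unconditional.

## III. Problem Formulation and Algorithm

### A. Problem setting

The unknown matrix $M\in\mathbb R^{n\times m}$ has rank $k$ and satisfies

$$M=QS+E,\qquad S=(s_j^{\,i-1})_{i\in[l],\,j\in[m]}.$$

The nodes $s_j$ are known and distinct, $QS$ has rank $l$, and $E$ is arbitrary. We observe $A=M\Psi$, where $\Psi\in\{0,1\}^{m\times d}$ selects $d$ distinct columns. We take $r\le l\le d$. Then $S\Psi$ has full row rank, as the analysis in [4] also requires.

For any $X$ such that $X\Psi$ has full row rank, define

$$W_X=(X\Psi)^\dagger X .$$

Right multiplication by $W_X$ fits $d$ sampled values by least squares in the row space of $X$ and returns the fit on all $m$ columns. The matrix $W_X$ depends on $X$ only through its row space, because $(RX\Psi)^\dagger=(X\Psi)^\dagger R^{-1}$ for invertible $R$.

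### B. Quasi-Polynomial Matrix Approximation Algorithm

QPMA has three stages. As in the proofs of [4], both regressions are taken to be solved exactly.

1. **Column space.** Let $U$ hold the $r$ leading left singular vectors of $A$.
2. **Row space.** Let $\hat Q$ minimize $\|A-\hat QS\Psi\|_F$, and let $V$ hold the $r$ leading right singular vectors of $B=\hat QS$.
3. **Approximation.** Let $\hat Z$ minimize $\|A-U\hat ZV^{\mathsf T}\Psi\|_F$, and output $\hat M=U\hat ZV^{\mathsf T}$.

The columns of $V$ lie in the row space of $S$. (If $\operatorname{rank}B<r$, the undetermined singular vectors are chosen there.) Hence $V^{\mathsf T}\Psi$ has full row rank. The minimizers are $\hat Q=A(S\Psi)^\dagger$ and $\hat Z=U^{\mathsf T}A(V^{\mathsf T}\Psi)^\dagger$, so

$$B=AW,\qquad \hat M=[A]_r\hat W,\qquad\text{where } W=W_S,\quad \hat W=W_{V^{\mathsf T}}. \tag{1}$$

We abbreviate

$$\tau=\sigma_{r+1}(M),\qquad \kappa=\|\hat W\|=1/\sigma_r(V^{\mathsf T}\Psi).$$

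## IV. Main Result and Proof

We first recall the statement of [4].

**Definition 1 (Incoherence).** Let $u_i$ and $v_j$ be the rows of the matrices of $r$ leading left and right singular vectors of $X\in\mathbb R^{n\times m}$. Then

$$\mu(X)=\max\Big\{\frac nr\max_i\|u_i\|^2,\ \frac mr\max_j\|v_j\|^2\Big\}.$$

Put $\mu=\mu(M)$, $\hat\mu=\mu(\hat M)$, $\delta_1=\sigma_r(QS)-\tau$ and $\delta_s=\sigma_l(QS)/\|W\|_F$. Theorem 1 of [4] assumes that the columns are sampled uniformly, that $\delta_1>0$, and that

$$d\ge\max\{c_1\mu r\ln r,\ c_2\hat\mu^2r^2\ln r\}. \tag{2}$$

It asserts that, with probability at least $1-c_3r^{-10}$,

$$\frac{\|M-\hat M\|^2}{\|M\|^2}\le \frac{4\tau^2}{\|M\|^2}\Big(1+\frac{4m}d\Big)\Big(3+\frac nd\Big)+64\|E\|_F^2\Big(1+\frac{4m}d\Big)\Big(\frac1{\delta_1^2}+\frac1{\delta_s^2}\Big). \tag{3}$$

Here $c_1,c_2,c_3$ are numerical constants. Since $\hat\mu$ depends on the sample, we read this as a bound on the probability that (2) holds and (3) fails.

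### A. Main Result

**Theorem 1.** *The following hold for every choice of the $d$ columns.*

*(a) If $r=l$, then*

$$\frac{\|M-\hat M\|^2}{\|M\|^2}\le\frac{16\|E\|^2}{\delta_s^2}.$$

*(b) For every $r\le l$,*

$$\frac{\|M-\hat M\|^2}{\|M\|^2}\le 8\kappa^2\Big(\frac{\tau^2}{\|M\|^2}+\frac{4\|E\|^2}{\delta_s^2}\Big).$$

*In particular, (3) holds whenever $r=l$ or $\kappa^2\le 6m/d$, even with the terms $n/d$ and $1/\delta_1^2$ deleted.*

Theorem 1 is proved in Section IV-C. Randomness is needed only to control $\kappa$ when $r<l$. Let $\mu_S=\frac ml\max_j(S^\dagger S)_{jj}$ be the incoherence of the row space of $S$, which is known before any column is observed.

**Corollary 1 (Random Columns).** *Let $r\le l$ and sample the columns uniformly.*

*(a) If $d\ge88\mu_Sl\ln l$, then (3) holds with probability at least $1-l^{-10}$.*

*(b) Let $\delta_1>0$ and $d\ge88\mu r\ln r$. Outside an event of probability at most $r^{-10}$, (3) holds whenever $\|W\|\|E\|\le\frac16\delta_1\sqrt{d/m}$. This includes perfect side information, $E=0$.*

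The hypotheses of [4] alone do not suffice when $r<l$.

**Theorem 2 (Counterexample).** *Let $r\ge2$, $c_1,c_2>0$ and $0<\rho<1$. There is an instance with $r<l\le d\le k$ and $\delta_1>0$ for which, with probability at least $1-\rho$, the output has rank $r$, condition (2) holds, the right side of (3) is at most $\rho$, and the left side is at least $1/\rho$.*

Taking $\rho=1/2$ and $r$ large rules out every choice of $c_1,c_2,c_3$. Corollary 1 and Theorem 2 are proved in Appendices B and C. Neither is used for Theorem 1.

### B. Discussion

**Why no probability is needed when $r=l$.** In this case $V$ spans the row space of $S$, so both regressions apply the same matrix $W$. Its norm already appears in (3) through $\delta_s$, and there is nothing left to estimate. In particular, $d=r$ columns suffice for (3), although the size of the bound still depends on which columns they are.

**Where the original argument uses $r=l$.** The objective of the last regression has strong convexity parameter $2/\kappa^2$. Thus [4, Lemma 3] amounts to the assertion that $\kappa^2\le4m/d$ with high probability. Its proof applies a Chernoff bound with $V$ treated as fixed, although $V$ is computed from the same sample. This is harmless when $r=l$, since the span of $V$ is then deterministic. The proof of [4, Lemma 5] likewise uses the gap $\sigma_l(QS)$, which belongs to the rank-$l$ subspace. Theorem 2 exploits both points.

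**A safeguard for all ranks.** By (4) and (6) below, the matrix $[B]_r$ from the second stage always satisfies

$$\frac{\|M-[B]_r\|^2}{\|M\|^2}\le\frac{2\tau^2}{\|M\|^2}+\frac{32\|E\|^2}{\delta_s^2}.$$

The number $\kappa$ is computable from the observations. If QPMA is modified to return $[B]_r$ when $\kappa^2>6m/d$, then (3) holds for every sample and every $r\le l$.

### C. Key Lemma and Proof of Theorem 1

The following lemma, proved in Appendix A, applies to both regressions.

**Lemma 1.** *Let $X\Psi$ have full row rank, and let the rows of $Y\in\mathbb R^{n\times m}$ lie in the row space of $X$. Then*

$$\|M-AW_X\|\le\|W_X\|\,\|M-Y\|.$$

*Proof of Theorem 1.* Let $\varepsilon=\min\{\|E\|,\|M\|\}$. Lemma 1 with $X=S$ and $Y\in\{QS,0\}$ gives the first inequality in

$$\|M-B\|\le\varepsilon\|W\|\le\frac{2\|M\|\|E\|}{\delta_s}. \tag{4}$$

The second holds because $\delta_s\|W\|\le\sigma_l(QS)\le2\max\{\|E\|,\|M\|\}$.

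Since $[M]_r\Psi$ has rank at most $r$, we have $\|A-[A]_r\|\le\|(M-[M]_r)\Psi\|\le\tau$. By (1),

$$\|M-\hat M\|\le\|M-A\hat W\|+\kappa\tau. \tag{5}$$

(a) If $r=l$, then $\hat W=W$. Also $\tau\le\varepsilon$, because $QS$ and $0$ have rank at most $r$. So the right side of (5) is at most $2\varepsilon\|W\|$, and (4) gives the claim.

(b) Since $\|B-[B]_r\|\le\|B-[M]_r\|\le\|M-B\|+\tau$, we have

$$\|M-[B]_r\|\le\tau+2\|M-B\|. \tag{6}$$

Lemma 1 with $X=V^{\mathsf T}$ and $Y=[B]_r$ now turns (5) into

$$\|M-\hat M\|\le2\kappa\big(\tau+\|M-B\|\big).$$

Insert (4) and use $(a+b)^2\le2a^2+2b^2$.

Finally, if $\kappa^2\le6m/d$, the two coefficients in (b) are at most $48m/d$ and $192m/d$. Those in (3) exceed $48m/d$ and $256m/d$. The bound in (a) is at most the second term of (3). ∎

## V. Conclusions

When the target rank equals the model dimension, the QPMA error bound follows from one least-squares inequality and the Eckart–Young–Mirsky theorem, and it holds for every sample. For smaller target ranks, incoherence of the output does not make the last regression stable, and the theorem of [4] fails as stated. Its conclusion is restored by incoherent side information, by small noise, or by testing $\kappa$ before the last stage.

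## Appendix

### A. Proof of Lemma 1

Let $\Pi=\Psi W_X$. Since $\Psi$ has orthonormal columns, $\|\Pi\|=\|W_X\|$. From $X\Pi=X$ we get $Y\Pi=Y$ and $\Pi^2=\Pi\ne0$. Hence

$$M-AW_X=(M-Y)(I-\Pi).$$

It remains to check the classical fact that $\|I-\Pi\|\le\|\Pi\|$. We include a known short argument; see [13] for the history.

Write $x=a+b$ with $a=\Pi x$ and $b=(I-\Pi)x$. If $a=0$ or $b=0$, then $\|b\|\le\|x\|\le\|\Pi\|\|x\|$. Otherwise put

$$x'=\frac{\|b\|}{\|a\|}a+\frac{\|a\|}{\|b\|}b.$$

Expanding the square shows that $\|x'\|=\|x\|$. Therefore $\|b\|=\|\Pi x'\|\le\|\Pi\|\|x\|$. ∎

### B. Proof of Corollary 1

We use the matrix Chernoff bound in the following form [14, Theorem 2.2 and proof of Lemma 3.4]. Let $Y\in\mathbb R^{m\times q}$ be a fixed matrix with orthonormal columns and squared row norms at most $\nu/m$. Then

$$\Pr\Big\{\sigma_q^2(Y^{\mathsf T}\Psi)\le\frac d{2m}\Big\}\le q\,(2/e)^{d/(2\nu)}\le q\,e^{-d/(8\nu)}. \tag{7}$$

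By Theorem 1, it suffices in each case to show that $\kappa^2\le6m/d$.

(a) Let $Y$ be an orthonormal basis of the row space of $S$, so that $\nu=\mu_Sl$. The range of $V$ lies in that of $Y$, whence $1/\kappa\ge\sigma_l(Y^{\mathsf T}\Psi)$. By (7), $\kappa^2\le2m/d$ with probability at least $1-l^{-10}$.

(b) Let $Y$ hold the $r$ leading right singular vectors of $M$. With $\nu=\mu r$, the event in (7) has probability at most $r^{-10}$. Wedin's theorem [15] states that

$$\|YY^{\mathsf T}-VV^{\mathsf T}\|\le\frac{\|M-B\|}{\sigma_r(M)-\sigma_{r+1}(B)}$$

when the denominator is positive. Put $D=\|W\|\|E\|$. Both $\|E\|$ and $\|M-B\|$ are at most $D$, by $\|W\|\ge1$ and (4). By Weyl's inequality, the denominator is at least $\delta_1-2D\ge\frac23\delta_1$. The quotient is therefore at most $\frac14\sqrt{d/m}$. Outside the event in (7),

$$\frac1\kappa=\sigma_r(VV^{\mathsf T}\Psi)\ge\Big(\frac1{\sqrt2}-\frac14\Big)\sqrt{\frac dm}\ge\sqrt{\frac d{6m}}.\qquad∎$$

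### C. Proof of Theorem 2

We make the first regression magnify a tiny perturbation into a flat vector supported on unsampled columns. The range of $V$ then contains a direction that is incoherent but almost vanishes on the sample.

The positive parameters $N,\beta,t,\gamma,h,\eta$ are chosen in that order, the first two large and the others small. Once $N$ is fixed there are finitely many samples, so each later choice can be made uniformly over them.

**Good samples.** Let $N\ge4$ be a multiple of $2(r-1)$, and set

$$p=N^2,\qquad n=m=pN,\qquad d=m/2,\qquad l=2p.$$

Index rows and columns by $(i,j)\in[p]\times[N]$. The indices with a given $i$ form a *block*, and $(i,N)$ is its *outlier*. Call a sample *good* if it contains at least two indices of every block and between $p/4$ and $3p/4$ outliers.

A given set of $N-1$ indices is missed with probability at most $2^{1-N}$. The number of sampled outliers has mean $p/2$ and variance at most $p/4$. By a union bound and Chebyshev's inequality, a sample fails to be good with probability at most $pN2^{1-N}+4/p$. Choose $N$ so that this is at most $\rho$ and

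$$d=N^3/2\ge\max\{5c_1N,\ 25c_2N^2\}\ln r. \tag{8}$$

From now on the sample is good. Let $g$ and $w$ be the indicator vectors of the sampled and unsampled outliers. Their sum $o=g+w$ does not depend on the sample.

**The instance.** For $h<1/(2N)$ and $\eta<1$, take the distinct nodes

$$s_{(i,j)}=i+\eta x_j,\qquad x_j=hj\ \ (j<N),\qquad x_N=1.$$

Divide the blocks into $r-1$ groups of equal size, and define three orthogonal projectors:

- $P=S^\dagger S$ projects onto the row space of $S$.
- $P_0$ projects onto the vectors that are constant on the non-outliers of each block.
- $F$ projects onto the vectors that vanish on all outliers and are constant on the non-outliers of each group.

Let $u$ be a unit vector with $P_0u=0$, and define $z\in\mathbb R^m$ by $z_{(i,j)}=hj$. Set

$$Q=(I+\beta F+\gamma\,oo^{\mathsf T})S^\dagger,\qquad E=t\,uz^{\mathsf T}+\zeta I,$$

where $\zeta\in(0,\eta)$ is chosen to make $M=QS+E$ invertible. Then $QS$ has rank $l$ and $r<l\le d\le k=m$. Below, $\lim$ means $\eta\to0$ followed by $h\to0$.

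**The first regression.** By Hermite interpolation, there are polynomials $a_i,b_i$ of degree less than $2p$ with

$$a_i(q)=b_i'(q)=\mathbf 1_{\{i=q\}},\qquad a_i'(q)=b_i(q)=0\qquad(i,q\in[p]).$$

The values of $a_i$ and $b_i/\eta$ at the nodes form a basis of the row space of $S$. As $\eta\to0$, they tend to the vectors equal to $(1,\dots,1)$ and $(x_1,\dots,x_N)$ on block $i$ and to zero elsewhere. It follows that $\lim P=P_0$.

For fixed $h$, these vectors remain independent when restricted to a good sample. So, as $\eta\to0$, $W$ tends to the map that fits a least-squares line in $x$ separately on each block. This map has norm $O(1/h)$, since any two of the $x_j$ differ by at least $h$. The implied constants here depend only on $N$.

Apply this map to the sampled entries of $z$. On a block whose outlier is unsampled, the fitted line is exactly $x\mapsto x$. On any other block the data are $O(h)$ and the sampled $x_j$ span an interval of length at least $1/2$, so the fit is $O(h)$. Thus $\lim z^{\mathsf T}\Psi W=w^{\mathsf T}$.

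Put $L=P_0+\beta F+\gamma\,oo^{\mathsf T}$. Since $B=QS+E\Psi W$, we obtain

$$\lim M=\lim QS=L,\qquad A_0:=\lim A=L\Psi,\qquad B_0:=\lim B=L+t\,uw^{\mathsf T}.$$

Moreover, $\limsup\|E\|_F\|W\|_F\le Kt$, where $K$ depends only on $N$.

**The claimed bound.** Take $\gamma p<\beta$. The nonzero singular values of $L$ are $1+\beta$ with multiplicity $r-1$, then $1+\gamma p$ once, and then $1$ with multiplicity $l-r$. Hence $\lim\delta_1=\gamma p>0$ and $\lim\|E\|_F/\delta_1=0$. The upper limit of the right side of (3) is at most

$$\frac{180}{(1+\beta)^2}+576K^2t^2. \tag{9}$$

The leading rank-$r$ singular projector of $L$, on either side, is $F+oo^{\mathsf T}/p$. Its diagonal entries are at most $1/p$, so $\lim\mu r\le N$.

**The output.** By (1), $\hat M$ is a continuous function of $(A,B)$ wherever both matrices have $\sigma_r>\sigma_{r+1}$ and $V^{\mathsf T}\Psi$ has full row rank. The same is true of $\hat\mu$ if, in addition, $\hat M$ has rank $r$. We check these conditions at $(A_0,B_0)$ and compute the output $\hat M_0$ there.

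Since $Lu=0$, with $\alpha=2\gamma+\gamma^2p$ we have

$$B_0^{\mathsf T}B_0=P_0+(2\beta+\beta^2)F+H,\qquad H=\alpha\,oo^{\mathsf T}+t^2ww^{\mathsf T}.$$

The matrix $H$ is supported on the outliers and has positive entries there. By the Perron–Frobenius theorem, its largest eigenvalue is simple, with an eigenvector

$$v=w+\theta g,\qquad\theta>0.$$

For fixed $t$, $\theta\to0$ as $\gamma\to0$. Take $t$ and $\gamma$ small enough that $\|H\|<\beta$ and $\theta<1$. Then $\sigma_r(B_0)>\sigma_{r+1}(B_0)$, and $V$ spans $\operatorname{range}(F)\oplus\mathbb Rv$. Every group has a sampled non-outlier, and $v^{\mathsf T}\Psi=\theta g^{\mathsf T}\Psi\neq0$. So $V^{\mathsf T}\Psi$ has full row rank.

The matrices $A_0$ and $\hat W$ both split into an outlier part and a non-outlier part.

*Outlier part.* Here $A_0^{\mathsf T}A_0$ is the identity plus $\alpha$ times the all-ones matrix. Exactly one singular value exceeds $1$, and its term in the SVD is $Lg\,g^{\mathsf T}\Psi/\|g\|^2$. Multiplying by $\hat W$ gives

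$$\frac{Lg\,v^{\mathsf T}}{\theta\|g\|^2},\qquad\text{where } Lg=g+\gamma\|g\|^2o. \tag{10}$$

This matrix has norm at least $\|w\|/(\theta\|g\|)\ge1/(\sqrt3\,\theta)$. Each of the nonnegative vectors $Lg$ and $v$ attains its maximum on at least $p/4$ coordinates. After normalization, their squared entries are therefore at most $4/p$.

*Non-outlier part.* This part of $A_0$ does not involve $t$ or $\gamma$. It equals $\beta F\Psi$ plus a matrix of norm at most $1$, and $F\Psi$ has rank $r-1$. For large $\beta$, exactly $r-1$ of its singular values exceed $1$. Let $T$ be its rank-$(r-1)$ truncation. As $\beta\to\infty$, we have $T/\beta\to F\Psi$ and so $T\hat W/\beta\to F$. For large $\beta$, then, $T\hat W$ has rank $r-1$, and the projectors onto its row and column spaces have diagonal entries at most $2/p$.

Together, the two parts give $\sigma_r(A_0)>1\ge\sigma_{r+1}(A_0)$. The output $\hat M_0$ is the direct sum of (10) and $T\hat W$. It has rank $r$ and satisfies $\mu(\hat M_0)\,r\le4m/p=4N$. By continuity,

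$$\lim\hat\mu r\le4N,\qquad\lim\frac{\|M-\hat M\|}{\|M\|}\ge\frac1{\sqrt3\,\theta(1+\beta)}-1. \tag{11}$$

**Choice of parameters.** Subject to the requirements above, choose $\beta$ and then $t$ so that (9) is less than $\rho$. Choose $\gamma$ so that the lower bound in (11) exceeds $\rho^{-1/2}$. For sufficiently small $h$, and then sufficiently small $\eta$, we have $\delta_1>0$, and every good sample gives an output of rank $r$ with $\mu r\le5N$ and $\hat\mu r\le5N$. By (8), condition (2) holds on these samples. On the same samples, the right side of (3) is at most $\rho$ and the left side is at least $1/\rho$. ∎

## References

[1] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[2] M. W. Mahoney and P. Drineas, "CUR matrix decompositions for improved data analysis," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[3] M. Xu, R. Jin, and Z.-H. Zhou, "CUR algorithm for partially observed matrices," in *Proc. ICML*, 2015.

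[4] J. Chae, P. Narayanamurthy, S. Bac, S. Mallikarjun Sharada, and U. Mitra, "Matrix approximation with side information: When column sampling is enough," arXiv:2212.05469.

[5] J. Chae, U. Saleem, S. Bac, S. Mallikarjun Sharada, and U. Mitra, "Structured tensor approximation from lateral slice sampling via basis and manifold priors," arXiv:2608.05463, 2026.

[6] Y. Yang and C. Ma, "Sample-efficient inductive matrix completion with noise and inexact side-information," arXiv:2605.17189, 2026.

[7] S. Chaturantabut and D. C. Sorensen, "Nonlinear model reduction via discrete empirical interpolation," *SIAM J. Sci. Comput.*, vol. 32, 2010.

[8] D. C. Sorensen and M. Embree, "A DEIM induced CUR factorization," *SIAM J. Sci. Comput.*, vol. 38, 2016.

[9] B. Peherstorfer, Z. Drmač, and S. Gugercin, "Stability of discrete empirical interpolation and gappy proper orthogonal decomposition with randomized and deterministic sampling points," *SIAM J. Sci. Comput.*, vol. 42, 2020.

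[10] T. Park and Y. Nakatsukasa, "Accuracy and stability of CUR decompositions with oversampling," arXiv:2405.06375, 2024.

[11] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

[12] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, 2013.

[13] D. B. Szyld, "The many proofs of an identity on the norm of oblique projections," *Numer. Algorithms*, vol. 42, 2006.

[14] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, vol. 3, 2011.

[15] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, 1972.
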